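# LARGE DEVIATIONS OF RECURSIVE ALGORITHMS WITH STATE DEPENDENT NOISE: DETAILED BALANCE IN PLACE OF UNIFORM RECURRENCE

Claude

*Autonomous unpublished manuscript*

Let $X_{n+1}=X_n+\varepsilon b(X_n,\xi_n,\xi_{n+1})$, where $b$ is bounded and Lipschitz in the state, and the noise moves by a kernel $P_{X_n}$ on a general space. We suppose that the kernels are mutually absolutely continuous with exponentially integrable score, and that the initial noise has a square integrable density. The classical action functional is computed with the state frozen. We show that if the frozen chains are ergodic and reversible, and $b$ is even under time reversal, then no rate of recurrence or mixing is needed to justify it. What matters is the work that the algorithm does on its noise. The large deviations principle holds if the work per step is at most $\varepsilon$ times a function with all exponential moments in equilibrium. With a spectral gap and the usual stability and nondegeneracy conditions, we also obtain the asymptotics of the time and place of exit from a domain. The principle applies to adaptive random walk Metropolis algorithms with an arbitrary target density. A queueing example shows that some exponential moments do not suffice. Without reversibility, a spectral gap and a nonsingular covariance still give the classical exit exponent for small domains.

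## 1. Introduction

We study the system

$$X_{n+1}=X_n+\varepsilon b(X_n,\xi_n,\xi_{n+1}),\qquad \mathbb P\{\xi_{n+1}\in\cdot\mid X_i,\xi_i,\ i\le n\}=P_{X_n}(\xi_n,\cdot),\tag{1.1}$$

with $X_n\in\mathbb R^d$ and $\xi_n$ in a standard Borel space $E$. Let $x^\varepsilon$ be the polygonal path with $x^\varepsilon(n\varepsilon)=X_n$. Given $X_0=x$, a large deviations principle (L.D.P.) with functional $S$ consists of the following statements about continuous paths on $[0,T]$ that start at $x$:

(i) $S$ is lower semicontinuous (l.s.c.);

(ii) the sets $\{S\le s\}$ are compact;

(iii) $\limsup\varepsilon\log\mathbb P\{x^\varepsilon\in A\}\le-\inf_AS$ for closed $A$;

(iv) $\liminf\varepsilon\log\mathbb P\{x^\varepsilon\in A\}\ge-\inf_AS$ for open $A$.

The expected functional is found by freezing the state. If $\xi^x_n$ is the chain with kernel $P_x$, one sets

$$H(x,\alpha)=\lim_N\frac1N\log\mathbb E\exp\sum_{n<N}\langle\alpha,b(x,\xi^x_n,\xi^x_{n+1})\rangle,\tag{1.2}$$

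takes the Legendre transform $L=H^*$ in $\alpha$, and puts $S(\phi)=\int_0^TL(\phi,\dot\phi)\,dt$. Here and below, such an integral is $\infty$ unless $\phi$ is absolutely continuous.

Freidlin [9] justified this recipe for exogenous noise, and Dupuis [7] extended it to state dependent noise. Dupuis assumes estimates on the conditional moment generating function of the increments that are uniform in the past. He verifies them, through [12], for kernels whose densities are bounded above and below. In [7, Section 4.1] he suggests that uniformity is needed to establish limits of this kind, and again to pass to exit times.

The later results known to us also rest on compactness or on strong recurrence of the noise; see [8, 14, 18]. The recent theorem of Hult, Lindhe, Nyquist and Wu [11], for decreasing gains, requires transition densities with respect to one measure. It also requires exponential moments of the next noise value that are bounded uniformly in the present one.

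These conditions exclude noise that moves by local steps with a bounded restoring drift. Two basic examples are the random walk Metropolis sampler and the length of a queue. Such a process can travel a distance of order $1/\varepsilon$ at finite cost and then take a macroscopic time to return. The state changes during the excursion, so it is not clear that freezing gives the right answer. We prove the following under the regularity assumptions A1 and A2 below, for an initial noise law with a square integrable density.

(1) *Detailed balance can replace recurrence.* Suppose that $P_x$ is reversible with respect to $\pi_x$, that $b$ is even under time reversal, and that the $\pi_x$ are locally dominated by a finite measure. Call the decrease of $\log\pi_x(\xi)$ caused by an update of $x$ the *work* of that update. Each unit of work lowers the cost of a path by at most one half. If the work per step is at most $\varepsilon$ times a function with all exponential moments under the dominating measure, the classical L.D.P. holds (Theorem 3.2). This last condition involves only $b$ and the measures $\pi_x$; the noise may mix arbitrarily slowly. Detailed balance is allowed to fail on a Hilbert–Schmidt set of transitions.

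(2) *Uniformity is not needed for exit times.* Add a spectral gap for each frozen chain and the usual conditions on the domain. Then the time and place of exit are those given by the quasipotential (Theorem 5.1).

(3) *The moment condition cannot be weakened to some exponential moments.* For an admission control scheme with an infinite buffer, the classical L.D.P. holds for all starting points if and only if the arrival probability is nondecreasing in the state. The classical exit exponent can be too large by an arbitrary amount (Theorem 6.1).

(4) *Without reversibility a local result survives.* A spectral gap and a nonsingular asymptotic covariance at the equilibrium give the classical exit exponent for small stable domains (Theorem 5.2).

Several ingredients are borrowed. For a single Markov chain, the entropy formula and the use of symmetry and of $L^2$ spectral radii go back to [6, 4, 21], and local estimates under geometric ergodicity are in [15]. The notion of work and the telescoping behind (2.3) come from nonequilibrium statistical mechanics; see Crooks [3]. Kuznets-Speck and Limmer [16] give a related physical bound on transition rates by half the dissipated heat. Borkar et al. [1] use a queue, with an unbounded forcing term, to show that moment bounds for stochastic approximation can fail.

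**The model.** Write $\omega=(\xi,\psi)$ for a transition, $\omega'=(\psi,\xi)$ for its reversal, and $\omega_n=(\xi_n,\xi_{n+1})$. The letter $F$ denotes a closed ball in $\mathbb R^d$ centered at $0$. All functions are measurable.

ASSUMPTION A1. $|b(x,\omega)|\le K$ and $|b(x,\omega)-b(y,\omega)|\le K|x-y|$.

ASSUMPTION A2. The kernel $P_0$ has an ergodic invariant probability $\pi$, and $P_x(\xi,d\psi)=p(x,\xi,\psi)P_0(\xi,d\psi)$ with $p>0$ and $p(0,\cdot)=1$. For each $F$ there are a function $\kappa\ge0$ and a number $a>0$ such that, for $x,y\in F$,

$$|\log p(x,\omega)-\log p(y,\omega)|\le|x-y|\kappa(\omega),\qquad \sup_{x\in F,\ \xi\in E}\int e^{a\kappa(\xi,\psi)}P_x(\xi,d\psi)<\infty .$$

We put $m(d\xi,d\psi)=\pi(d\xi)P_0(\xi,d\psi)$. Norms of functions on $E$ and of operators refer to $L^2(\pi)$. Paths carry the supremum norm.

Section 2 contains the upper bound, and Section 3 the lower bound and the L.D.P. The assumptions are checked for several noise models in Section 4. Section 5 treats exit problems and Section 6 the queue. Two elementary lemmas are left to the Appendix.

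## 2. Upper bounds

Let $\rho_x(\xi)>0$ be continuous in $x$, and define

$$\pi_x=\rho_x\pi,\qquad s(x,\xi,\psi)=p(x,\xi,\psi)\big(\rho_x(\xi)/\rho_x(\psi)\big)^{1/2}.$$

ASSUMPTION A3. For each $F$, the function $\bar\rho=\sup_{x\in F}\rho_x$ is $\pi$-integrable. There is a symmetric set $\Gamma\subset E\times E$ with the following properties.

(a) Off $\Gamma$, the measure $\pi_x(d\xi)P_x(\xi,d\psi)$ is symmetric, and
$$b(x,\omega)=b^s(x,\omega)+c(x,\psi)-c(x,\xi),$$
where $b^s(x,\omega)=b^s(x,\omega')$ and $c(x,\cdot)$ is bounded.

(b) On $\Gamma$, the measure $m$ has a density $q$ with respect to $\pi\otimes\pi$, and $1_\Gamma\,q\sup_{x\in F}s(x,\cdot)\in L^2(\pi\otimes\pi)$ for each $F$.

ASSUMPTION A4. For each $F$ there is a function $\sigma\ge0$ on $E$ such that

$$\log\rho_x(\psi)-\log\rho_{x+\varepsilon b(x,\xi,\psi)}(\psi)\le\varepsilon\sigma(\psi)\qquad(x\in F,\ 0<\varepsilon\le1),$$

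and $\int e^{k\sigma}\bar\rho\,d\pi<\infty$ for every $k$.

REMARKS. The main case is $\Gamma=\varnothing$, with $\pi_x$ the reversible law of $P_x$. A forcing term $b(x,\psi)$, as in [7], always has the form in (a), with $c=b/2$. Assumption A4 is one-sided, and it is automatic if $\pi_x$ does not depend on $x$.

A function $k(\omega)\ge0$ defines the operator $f\mapsto\int k(\cdot,\psi)f(\psi)P_0(\cdot,d\psi)$. Let $M_{x,\alpha}$ and $M^\delta_{x,\alpha}$ be the operators defined by

$$s(x,\omega)e^{\langle\alpha,b(x,\omega)\rangle}\qquad\text{and}\qquad\sup_{|y-x|\le\delta}s(y,\omega)e^{\langle\alpha,b(y,\omega)\rangle}.$$

The first is unitarily equivalent to the tilted kernel $e^{\langle\alpha,b\rangle}P_x$ on $L^2(\pi_x)$. With $r$ denoting spectral radius, we *define*

$$H(x,\alpha)=\log r(M_{x,\alpha}),\qquad L=H^*,\qquad S(\phi)=\int_0^TL(\phi,\dot\phi)\,dt .$$

We shall see that under A1–A3 this agrees with (1.2). The work done in $N$ steps is

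$$W_N=\sum_{n<N}\big[\log\rho_{X_n}(\xi_{n+1})-\log\rho_{X_{n+1}}(\xi_{n+1})\big].$$

For a finite measure $\mu$ on $\mathbb R^d\times E$, let $u_\mu$ be the $\pi$-density of the measure

$$B\mapsto\int_{\mathbb R^d\times B}\rho_x(\xi)^{-1/2}\mu(dx,d\xi).$$

Put $\|\mu\|=\|u_\mu\|$, or $\infty$ if there is no density. If $\mu=\delta_x\otimes\nu$, this is the norm of $d\nu/d\pi_x$ in $L^2(\pi_x)$. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ when $(X_0,\xi_0)$ has "law" $\mu$.

THEOREM 2.1. *Assume* A1–A3. *Then* (i) *and* (ii) *hold. Let $F_0$ be compact, let $\mu_\varepsilon$ be measures on $F_0\times E$ with $\sup_\varepsilon\|\mu_\varepsilon\|<\infty$, and put $N=\lceil T/\varepsilon\rceil$. For every closed set $A$ of paths,*

$$\limsup_{\varepsilon\to0}\varepsilon\log\mathbb E_{\mu_\varepsilon}\big[e^{-W_N/2};\,x^\varepsilon\in A\big]\le-\inf\{S(\phi):\phi\in A,\ \phi(0)\in F_0\}.\tag{2.1}$$

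*If* A4 *also holds, the factor $e^{-W_N/2}$ may be omitted.*

In particular, even without A4, following $\phi$ while doing work at most $w/\varepsilon$ costs at least $S(\phi)-w/2$. We begin with a continuity property.

LEMMA 2.1. *Assume* A1–A3. *The operators $M_{x,\alpha}$ are bounded, and for all $F$ and $\alpha$,*
$$\sup_{x\in F}\|M^\delta_{x,\alpha}-M_{x,\alpha}\|\to0\qquad\text{as }\delta\to0 .$$

PROOF. By A1 it is enough to prove two statements, uniformly for $x\in F$. The function $s(x,\cdot)$ must define a bounded operator, and $\sup_{|y-x|\le\delta}|s(y,\cdot)-s(x,\cdot)|$ must define one whose norm tends to $0$. On $\Gamma$, both follow from A3(b) and dominated convergence in the Hilbert–Schmidt norm.

Let $\hat m$ be the restriction of $\pi_x(d\xi)P_x(\xi,d\psi)$ to $\Gamma^c$. There,
$$s(x,\cdot)\,m=(\rho_x(\xi)\rho_x(\psi))^{-1/2}\hat m,$$
and this measure is symmetric. Put $[k]^2=\sup_\xi\int k(\xi,\psi)^2P_x(\xi,d\psi)$. For nonnegative functions, the Schwarz inequality for $\hat m$ and its symmetry give

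$$\int_{\Gamma^c}f(\xi)g(\psi)k_1(\omega)k_2(\omega')s(x,\omega)\,m(d\omega)\le[k_1][k_2]\,\|f\|\,\|g\|.\tag{2.2}$$

Taking $k_1=k_2=1$ proves boundedness.

The ratio $s(y,\cdot)/s(x,\cdot)$ is a density between two symmetric measures. It is therefore symmetric a.e. on $\Gamma^c$, for all $y$ simultaneously by continuity. Multiplying its values at $\omega$ and $\omega'$ cancels the factors $\rho$, so

$$\frac{s(y,\omega)}{s(x,\omega)}=\left(\frac{p(y,\omega)\,p(y,\omega')}{p(x,\omega)\,p(x,\omega')}\right)^{1/2}.$$

Let $k=e^{\delta\kappa/2}$, with $\kappa$ taken for a slightly larger ball. For $|y-x|\le\delta$, this ratio differs from $1$ by at most
$$k(\omega)k(\omega')-1=(k(\omega)-1)k(\omega')+(k(\omega')-1).$$
By A2, $[k-1]\to0$ uniformly for $x\in F$. Now apply (2.2). □

It follows that $M_{x,\alpha}$ is norm continuous in $x$, so $H$ is upper semicontinuous (u.s.c.) in $x$. By Hölder's inequality $H$ is convex in $\alpha$, and by A1 it is $K$-Lipschitz in $\alpha$. Since $M_{x,0}\rho_x^{1/2}=\rho_x^{1/2}$, we have $H(x,0)\ge0$. Thus $H$ is locally bounded.

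PROOF OF THEOREM 2.1. Properties (i) and (ii) are in Lemma A.1. Choose $F$ to contain all points within distance $K(T+1)+1$ of $F_0$.

Given $(X_0,\xi_0)$, the density of the noise path with respect to the $P_0$-chain telescopes:

$$\prod_{n<N}p(X_n,\omega_n)=e^{W_N/2}\left(\frac{\rho_{X_N}(\xi_N)}{\rho_{X_0}(\xi_0)}\right)^{1/2}\prod_{n<N}s(X_n,\omega_n).\tag{2.3}$$

Hence, for any $N$, deterministic $y_n,\alpha_n$ and $g\ge0$,

$$\begin{aligned}&\mathbb E_\mu\Big[e^{\sum_{n<N}\langle\alpha_n,b(X_n,\omega_n)\rangle-W_N/2}\,\frac{g(\xi_N)}{\rho_{X_N}(\xi_N)^{1/2}};\ |X_n-y_n|\le\delta_n,\ n<N\Big]\\&\qquad\le\big\langle u_\mu,\,M^{\delta_0}_{y_0,\alpha_0}\cdots M^{\delta_{N-1}}_{y_{N-1},\alpha_{N-1}}g\big\rangle .\end{aligned}\tag{2.4}$$

Fix a $K$-Lipschitz path $\phi$ starting in $F_0$, a step function $\alpha(t)$, and $h>0$. On each closed interval of constancy of $\alpha$, the bounded u.s.c. function $H(\phi(t),\alpha)$ has a continuous strict majorant $G$. We can arrange that $\int_0^TG\le\int_0^TH(\phi,\alpha)+h$. By Lemma 2.1 and upper semicontinuity of the spectral radius, every $t$ has a $\delta(t)>0$ with

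$$\log r\big(M^{\delta(t)}_{\phi(t),\alpha}\big)<G(t).$$

By compactness, $[0,T]$ splits into finitely many intervals with marked points $t_i$, on each of which $\alpha$ is constant, $|\phi-\phi(t_i)|\le\delta(t_i)/2$ and $|G-G(t_i)|\le h$. Take $\delta\le\min_i\delta(t_i)/2$ so small that $\|x^\varepsilon-\phi\|\le\delta$ implies $|\int\langle\alpha,\dot x^\varepsilon-\dot\phi\rangle dt|\le h$.

Apply (2.4) with $g=\bar\rho^{1/2}$, using $y_n=\phi(t_i)$ and $\delta_n=\delta(t_i)$ on the $i$th interval. The right side contains a fixed number of powers of fixed operators. The spectral radius formula therefore gives

$$\limsup\varepsilon\log\mathbb E_{\mu_\varepsilon}\big[e^{-W_N/2};\|x^\varepsilon-\phi\|\le\delta\big]\le-\int_0^T\big[\langle\alpha,\dot\phi\rangle-H(\phi,\alpha)\big]dt+(T+2)h .$$

By Lemma A.1, the supremum of the integral over $\alpha$ is $S(\phi)$. The $K$-Lipschitz paths in $A$ that start in $F_0$ form a compact set, and a finite cover yields (2.1).

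Now assume A4. Fix $w>0$, and let $\theta$ be the first $n\ge1$ with $\sigma(\xi_n)>w/\varepsilon$. By Lemma 2.1 and compactness, $\sup_{x\in F}s(x,\cdot)$ defines a bounded operator $\bar M$. On $\{\theta=n\}$ we have $W_n\le wn+\sigma(\xi_n)$. Thus (2.3) gives, for $n\le N$,

$$\mathbb P_\mu\{\theta=n\}\le\|\mu\|\big(e^{w/2}\|\bar M\|\big)^n\|g_\varepsilon\|,\qquad g_\varepsilon=(\bar\rho e^\sigma)^{1/2}1_{\{\sigma>w/\varepsilon\}}.\tag{2.5}$$

By A4, $\varepsilon\log\|g_\varepsilon\|\to-\infty$. So $\{\theta\le N\}$ is superexponentially unlikely. On its complement, $1\le e^{wN/2}e^{-W_N/2}$. Apply (2.1) and let $w\to0$. □

## 3. Lower bounds

A *flow* is a probability measure $\gamma\ll m$ on $E\times E$ whose two marginals coincide. Let $\bar\gamma$ be this marginal, and write $\gamma=\bar\gamma\otimes Q_\gamma$. With $R$ denoting relative entropy, put

$$I(x,\gamma)=R(\gamma\,\|\,\bar\gamma\otimes P_x),\qquad b(x,\gamma)=\int b(x,\omega)\,\gamma(d\omega).$$

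The function $I$ is convex in $\gamma$. By A2 and the entropy inequality, $\int\kappa\,d\gamma\le C(1+I(x,\gamma))$ for $x\in F$. Hence

$$I(y,\gamma)\le I(x,\gamma)+C|x-y|(1+I(x,\gamma)),\qquad x,y\in F.\tag{3.1}$$

In particular, finiteness of $I(x,\gamma)$ does not depend on $x$. We consider only flows for which it is finite; $m$ is one of them. Define

$$H_0(x,\alpha)=\sup_\gamma\big[\langle\alpha,b(x,\gamma)\rangle-I(x,\gamma)\big],\qquad L_0=H_0^*,\qquad S_0(\phi)=\int_0^TL_0(\phi,\dot\phi)\,dt .$$

THEOREM 3.1. *Assume* A1 *and* A2. *Let $S_0(\phi)<\infty$ and $h>0$. There are $\delta>0$ and sets $E_\varepsilon\subset E$ with $\pi(E_\varepsilon)\to1$ such that*

$$\mathbb P_{y,\xi}\{\|x^\varepsilon-\phi\|\le h\}\ge e^{-(S_0(\phi)+h)/\varepsilon}$$

*for all small $\varepsilon$, all $|y-\phi(0)|\le\delta$ and all $\xi\in E_\varepsilon$.*

THEOREM 3.2. *Assume* A1–A4. *Let $X_0=x$, and let the law of $\xi_0$ have a density in $L^2(\pi_x)$ with respect to $\pi_x$. Then $x^\varepsilon$ satisfies the L.D.P. with functional $S$. Moreover, $H=H_0$ and* (1.2) *holds.*

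We first compare the two Hamiltonians.

LEMMA 3.1. *Assume* A1 *and* A2, *and suppose that $\rho_x\in L^1(\pi)$ and that $M=M_{x,\alpha}$ is bounded.*

(a) *If $v>0$ and $\int e^{\langle\alpha,b\rangle}v(\psi)P_x(\xi,d\psi)\le zv(\xi)$ a.e., then $H_0(x,\alpha)\le\log z$. Consequently $H_0(x,\alpha)\le H(x,\alpha)$.*

(b) *Equality holds if $r(M)$ is a pole of the resolvent of $M$.*

(c) *Under* A3, *equality always holds.*

PROOF. (a) Let $G=\langle\alpha,b\rangle+\log v(\psi)-\log v(\xi)-\log z$. Then $\int e^G\,d(\bar\gamma\otimes P_x)\le1$. By the entropy inequality, $G^+\in L^1(\gamma)$ and $\int G\,d\gamma\le I(x,\gamma)$. By Lemma A.2, the difference of logarithms has integral $0$. This proves the first claim. For the second, let $z>r(M)$ and take $v=\rho_x^{-1/2}(z-M)^{-1}1$.

(b) The resolvent is a positive operator to the right of $r=r(M)$. Its leading Laurent coefficient at $r$ is therefore a nonzero positive operator $B$, and $MB=BM=rB$. So $f=B1$ and $f^*=B^*1$ are nonzero, nonnegative eigenfunctions of $M$ and $M^*$. The set $\{f=0\}$ is absorbing for $P_0$ up to null sets, and ergodicity gives $f>0$ a.e.

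Let $\gamma$ be proportional to $f^*(\xi)f(\psi)s\,e^{\langle\alpha,b\rangle}m$. Both marginals are proportional to $f^*f\pi$. With $v=f\rho_x^{-1/2}$, we have, $\gamma$-a.e.,

$$\log\frac{d\gamma}{d(\bar\gamma\otimes P_x)}=\langle\alpha,b\rangle+\log\frac{f(\xi)}{Mf(\xi)}+\log v(\psi)-\log v(\xi).\tag{3.2}$$

The left side has a $\gamma$-integrable negative part, and $f/Mf=1/r$. Lemma A.2 now gives $I(x,\gamma)=\langle\alpha,b(x,\gamma)\rangle-\log r$.

(c) Write $M=M'+M''$ for the parts off and on $\Gamma$. The operator $M''$ is compact. Multiplication by $e^{\langle\alpha,c\rangle}$ conjugates $M'$ to the self-adjoint operator $\tilde M$ defined by $1_{\Gamma^c}s\,e^{\langle\alpha,b^s\rangle}$.

Suppose that $r(M)>\|\tilde M\|$. The spectral radius of a positive operator belongs to its spectrum [20, Chapter V]. By the analytic Fredholm theorem, the resolvent of $M$ is meromorphic on $|z|>\|\tilde M\|$. So (b) applies.

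Suppose instead that $r(M)\le\|\tilde M\|$. Since $\tilde M$ is self-adjoint and preserves positivity, we can choose $f>0$ with $\|f\|=1$ and $z=\langle f,\tilde Mf\rangle$ arbitrarily close to $\|\tilde M\|$. The probability measure

$$\gamma=z^{-1}f(\xi)f(\psi)1_{\Gamma^c}s\,e^{\langle\alpha,b^s\rangle}m$$

is symmetric, with marginal $z^{-1}f\,(\tilde Mf)\,\pi$. Formula (3.2) holds with $\tilde M$ and $b^s$ in place of $M$ and $b$. Also $\int(f/\tilde Mf)\,d\bar\gamma\le1/z$. Hence the middle term in (3.2) has an integrable positive part, and by Jensen's inequality its integral is at most $-\log z$. Lemma A.2 applies again and gives $I(x,\gamma)\le\langle\alpha,b(x,\gamma)\rangle-\log z$. Thus $H_0\ge\log\|\tilde M\|\ge H$. □

LEMMA 3.2. *Assume* A1 *and* A2, *and let $S_0(\phi)<\infty$ and $h>0$. There is a step function $t\mapsto\gamma_t$, whose values are flows equivalent to $m$, such that the solution of $\dot\chi=b(\chi,\gamma_t)$, $\chi(0)=\phi(0)$, satisfies*

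$$\|\chi-\phi\|\le h,\qquad\int_0^TI(\chi,\gamma_t)\,dt\le S_0(\phi)+h .$$

PROOF. By convex duality, $L_0(x,\cdot)$ is the l.s.c. hull of the convex function $\beta\mapsto\inf\{I(x,\gamma):b(x,\gamma)=\beta\}$. Take $F$ containing all points within $KT$ of $\phi(0)$. The functions $(b(\cdot,\gamma),I(\cdot,\gamma))$ form a subset of the separable space $C(F;\mathbb R^{d+1})$. Choose flows $\gamma^1,\gamma^2,\dots$ that give a dense sequence in this subset.

Given $\eta>0$, for almost every $t$ let $\gamma_t$ be the first $\gamma^i$ with

$$|b(\phi(t),\gamma^i)-\dot\phi(t)|<\eta,\qquad I(\phi(t),\gamma^i)<L_0(\phi(t),\dot\phi(t))+\eta .$$

Replace $\gamma_t$ by $m$ where its index is very large. Approximate the resulting simple function in measure by a step function with the same values. Finally, mix each value with a small multiple of $m$. This can be done so that

$$\int|b(\phi,\gamma_t)-\dot\phi|\,dt\le2\eta T,\qquad\int I(\phi,\gamma_t)\,dt\le S_0(\phi)+2\eta T .$$

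For small $\eta$, Gronwall's inequality and (3.1) finish the proof. □

PROOF OF THEOREM 3.1. Take $\gamma_t$ and $\chi$ from Lemma 3.2, with $h/3$ in place of $h$. Under a new measure $\tilde{\mathbb P}$, let $\xi_0$ have law $\pi$, and let the noise move at step $n$ by $Q_{\gamma_{n\varepsilon}}$, whatever the state is. Each flow used is equivalent to $m$. So $\bar\gamma$ is equivalent to $\pi$, and $Q_\gamma$ has the same invariant sets as $P_0$. Therefore $(\bar\gamma,Q_\gamma)$ is ergodic.

The laws of $\xi_n$ under $\tilde{\mathbb P}$, over all $\varepsilon$ and $n\le T/\varepsilon$, are uniformly absolutely continuous with respect to $\pi$. Indeed, this property is unchanged when $\pi$ is replaced by $\bar\gamma$. It is preserved by all powers of $Q_\gamma$, as one sees by splitting a density into a bounded part and a part of small mass. There are only finitely many changes of kernel.

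The ergodic theorem now has the following consequence. On any fixed time interval where $\gamma_t=\gamma$, the average of $G(\omega_n)$ converges in $\tilde{\mathbb P}$-probability to $\int G\,d\gamma$, for every $G\in L^1(\gamma)$.

Partition $[0,T]$ into intervals $[t_i,t_{i+1})$ of length at most $\eta$ on which $\gamma_t$ is constant. Let $\Omega_\varepsilon$ be the event that, on each of them, the averages of

$$b(\chi(t_i),\cdot),\qquad\kappa,\qquad\log\big(dQ_{\gamma_{t_i}}/dP_{\chi(t_i)}\big)$$

are within $\eta$ of their integrals. This event depends only on the noise, and $\tilde{\mathbb P}(\Omega_\varepsilon)\to1$. On $\Omega_\varepsilon$, for small $\varepsilon$ and every starting point within $\delta$ of $\phi(0)$, Gronwall's inequality gives $\|x^\varepsilon-\chi\|\le C(\eta+\delta)$. Then A2 gives

$$\varepsilon\sum_{n<T/\varepsilon}\log\frac{dQ_{\gamma_{n\varepsilon}}}{dP_{X_n}}(\omega_n)\le\int_0^TI(\chi,\gamma_t)\,dt+C(\eta+\delta).$$

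Here $C$ does not depend on $\eta$ or $\delta$. Choose them so that $C(\eta+\delta)\le h/3$, and let $E_\varepsilon=\{\xi:\tilde{\mathbb P}(\Omega_\varepsilon\mid\xi_0=\xi)\ge1/2\}$. Changing the measure back proves the theorem. □

PROOF OF THEOREM 3.2. Lemma 3.1(c) gives $S=S_0$. Theorem 2.1 gives (i)–(iii). Since the law of $\xi_0$ is absolutely continuous with respect to $\pi$, Theorem 3.1 gives (iv).

The expectation in (1.2) equals $\langle u_\mu,M_{x,\alpha}^N\rho_x^{1/2}\rangle$, where $\mu$ is the initial law, so the upper limit is at most $H$. The change of measure just used, with a single flow and the state frozen, shows that the lower limit is at least $H_0$. □

## 4. On Assumptions A2–A4

Throughout this section $b$ satisfies A1.

**4.1. Square integrable kernels.** Take $\Gamma=E\times E$ and $\rho\equiv1$. Then A3(a) and A4 are trivial, and no symmetry is required. This case contains the kernels of [7, Section 4.3] whose one-step densities are Lipschitz in $x$ and lie between two positive constants. It also contains all finite irreducible chains whose nonzero transition probabilities are locally Lipschitz and stay positive.

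**4.2. Adaptive Metropolis algorithms.** Let $\pi$ have an arbitrary density $f$ on $\mathbb R^k$, and let $E=\{f>0\}$. Let $P_x$ be the Metropolis kernel with proposal $N(\xi,\Sigma(x))$, where $\Sigma$ is $C^1$ and positive definite. The forcing term may be a sum of a function of $(x,\xi)$, a function of $(x,\psi)$, and a function symmetric in $(\xi,\psi)$. An example is the rule

$$b=1_{\{\psi\ne\xi\}}-a_*,\qquad\Sigma(x)=e^{2x}I,$$

which tunes the acceptance rate to $a_*$. The chain is ergodic, and A3 and A4 hold with $\Gamma=\varnothing$, $\rho\equiv1$ and $\sigma=0$.

To check A2, take $\kappa=C(1+|\psi-\xi|^2)$ off the diagonal. On the diagonal, let $z_x(\xi)$ be the rejection probability. It vanishes for all $x$ or for none. In the second case, with $Z$ the proposed increment, Jensen's inequality gives on $F$

$$|\nabla_x\log z_x|\le C\,\mathbb E\big[1+|Z|^2\mid\text{rejection}\big]\le C'\big(1+\log(1/z_x)\big).$$

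By Gronwall's inequality, the values of $1+\log(1/z_x)$ at different points of $F$ are comparable. So we can choose $\kappa(\xi,\xi)\le C''(1+\log(1/z_x))$ for all $x\in F$. Then $z_xe^{a\kappa(\xi,\xi)}$ is bounded for small $a$.

Thus Theorem 3.2 holds with no condition on the smoothness or the tails of $f$. The uniform hypothesis of [7] fails here. If $f>0$ everywhere and $b$ is the indicator of a ball in $E$, a chain started far enough away produces no increments for any prescribed time, with probability close to one.

**4.3. Targets that depend on the state.** Let $\pi_x$ be the probability proportional to $e^{\langle x,\Phi(\xi)\rangle}f(\xi)\,d\xi$, where

$$|\Phi(\psi)-\Phi(\xi)|\le C(1+|\psi-\xi|),\qquad\int e^{j|\Phi|}f\,d\xi<\infty\ \text{ for all }j.$$

Let $P_x$ hold with probability $1/2$, and otherwise make a Metropolis step for $\pi_x$ with a fixed Gaussian random walk proposal. Then A2 holds with $\kappa=C(1+|\psi-\xi|)$. For $b$ as in Section 4.2, A3 holds with $\Gamma=\varnothing$, and A4 holds with $\sigma=K|\Phi|+C$. This covers constant gain Wang–Landau schemes, in which $\Phi$ is a vector of indicators. It also covers clipped stochastic gradient fitting of such exponential families.

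**4.4. Comparison of samplers.** If $\Gamma=\varnothing$ and $b=b(x,\psi)$, the Rayleigh principle gives

$$e^{H(x,\alpha)}=\sup_g\frac{\int g\,P_xg\,d\pi_x}{\int g^2e^{-\langle\alpha,b(x,\cdot)\rangle}d\pi_x}.$$

Consider two families of samplers with the same targets, both satisfying our assumptions. If one has the larger Dirichlet form at every $x$, then it has the larger action on every path. So Peskun's ordering [17] carries over to the large deviations of the algorithms.

## 5. Exit times

Let $D$ be a bounded open set with $\partial D=\partial\bar D$, let $x^*\in D$, and let $\tau$ be the exit time of $x^\varepsilon$ from $D$.

ASSUMPTION A5. For each $x\in\bar D$, the number $1$ is an algebraically simple eigenvalue of $P_x$ on $L^2(\pi_x)$, and the rest of the spectrum lies in a disc about $0$ of radius less than $1$.

For irreducible aperiodic reversible chains this amounts to geometric ergodicity [19]. By Lemma 2.1 and perturbation theory [13], A5 holds uniformly on a neighborhood of $\bar D$. There $H(x,\cdot)$ is smooth near $0$, and $\bar b(x)=\nabla_\alpha H(x,0)$ is continuous and equals the stationary mean of $b$. Thus $L(x,\beta)=0$ exactly when $\beta=\bar b(x)$.

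ASSUMPTION A6. (a) Solutions of $\dot x=\bar b(x)$ that start in $D$ remain in $D$, and those that remain in $\bar D$ converge to $x^*$.

(b) $L$ is bounded near $(y,0)$ for every $y\in\partial D\cup\{x^*\}$.

For closed $\Sigma\subset\partial D$, let $V(\Sigma)$ be the infimum of $S$ over paths in $\bar D$, of any duration, from $x^*$ to $\Sigma$. Put $V=V(\partial D)$.

THEOREM 5.1. *Assume* A1–A6 *and $V<\infty$. Let $X_0=x\in D$, with $\xi_0$ as in Theorem 3.2. Then $\varepsilon\log\tau\to V$ in probability, and $\mathbb P\{x^\varepsilon(\tau)\in\Sigma\}\to0$ whenever $V(\Sigma)>V$. If the functions $\sigma$ in* A4 *are bounded, then also $\varepsilon\log\mathbb E\tau\to V$.*

The argument of [10] restarts the process and uses estimates that are uniform in the starting point. Such estimates are false here. We show instead that the *law* of the surviving process keeps a bounded norm for all time, by an inequality of Doeblin–Fortet type [5].

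Take $F$ containing all points within $K+1$ of $\bar D$, and define $\theta$ as in (2.5), with $w$ to be chosen. Let $\mu_n$ be the law of $(X_n,\xi_n)$ restricted to $\{n\varepsilon<\tau,\ n<\theta\}$, and let $|\mu_n|$ be its mass.

LEMMA 5.1. *There are $w>0$, an integer $n_0$, a constant $C$ and a finite partition $\{D_i\}$ of $D$ with the following property. Put $\mathcal N(\mu)=\sum_i\|\mu|_{D_i\times E}\|$. For small $\varepsilon$ and all $n$,*

$$\mathcal N(\mu_{n+n_0})\le\tfrac12\mathcal N(\mu_n)+C|\mu_n|.\tag{5.1}$$

*In particular, $\|\mu_n\|$ is bounded uniformly in $n$ and small $\varepsilon$.*

PROOF. Let $\eta=3^{-d}/10$. The leading eigenfunction of $M_{y,0}$ is $\rho_y^{1/2}$. So A5 gives $n_0$ and $C_0$ such that, for $y\in\bar D$ and $u\ge0$,

$$\|(M_{y,0}^{n_0})^*u\|\le\eta\|u\|+C_0\langle u,\rho_y^{1/2}\rangle .$$

Choose $\delta$ so that $\|(M^\delta_{y,0})^{n_0}-M_{y,0}^{n_0}\|\le\eta$ on $\bar D$. Choose $w$ so that $e^{wn_0/2}\le2$. Let the $D_i$ be the nonempty intersections of $D$ with a grid of cubes of diameter $\delta/2$, and fix $y_i\in D_i$.

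Let $\mu$ be carried by $D_i\times E$, and let $\mu'$ be what survives of it after $n_0$ steps. Surviving paths do work at most $wn_0$. For small $\varepsilon$ they stay within $\delta$ of $y_i$. By (2.4) with $\alpha_n=0$,

$$\|\mu'\|\le4\eta\|\mu\|+2C_0\langle u_\mu,\rho_{y_i}^{1/2}\rangle .$$

The sets $B_k=\{\xi:\rho_{y_i}(\xi)\le k^2\min_{y\in\bar D}\rho_y(\xi)\}$ increase to $E$, and

$$\langle u_\mu,\rho_{y_i}^{1/2}\rangle\le k|\mu|+\|\mu\|\,\|\rho_{y_i}^{1/2}1_{B_k^c}\| .$$

For a large fixed $k$ we get $\|\mu'\|\le5\eta\|\mu\|+2C_0k|\mu|$. For small $\varepsilon$, the measure $\mu'$ meets at most $3^d$ cells, so $\mathcal N(\mu')\le3^d\|\mu'\|$. Summing over $i$ proves (5.1). Finally, (2.3) gives $\|\mu_{n+1}\|\le e^{w/2}\|\bar M\|\,\|\mu_n\|$, which handles the intermediate times. □

PROOF OF THEOREM 5.1. By Lemma 5.1 and (2.5) for a single step,

$$\sup_n\mathbb P\{n\varepsilon<\tau,\ \theta=n+1\}\le C\|g_\varepsilon\| .$$

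This is superexponentially small. So the possibility that $\theta$ occurs before exit can be neglected up to any time $e^{C/\varepsilon}$. Fix $h\in(0,1)$.

*Exit does not occur late.* From each $y\in\bar D$ there is a path that leaves $\bar D$ with action less than $V+h$. To construct it, follow the mean flow until it leaves $\bar D$ or comes close to $x^*$. In the second case, join it to $x^*$, follow a nearly optimal path to $\partial D$, and step outside. The two connections are cheap by A6(b).

Theorem 3.1 and compactness now give $T$ and sets $E_\varepsilon$ with $\pi(E_\varepsilon)\to1$ such that, from every point of $D\times E_\varepsilon$, exit by time $T$ has probability at least $z=e^{-(V+2h)/\varepsilon}$. By the Schwarz inequality,

$$\mu_n(D\times E_\varepsilon^c)\le\eta_\varepsilon\mathcal N(\mu_n),\qquad\eta_\varepsilon=\|\bar\rho^{1/2}1_{E_\varepsilon^c}\|\to0 .$$

Let $J$ be the first multiple of $n_0$ above $T/\varepsilon$. Then

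$$|\mu_{n+J}|\le(1-z)|\mu_n|+z\eta_\varepsilon\mathcal N(\mu_n),\qquad\mathcal N(\mu_{n+J})\le\tfrac12\mathcal N(\mu_n)+2C|\mu_n| .$$

Hence $Y_n=|\mu_n|+4z\eta_\varepsilon\mathcal N(\mu_n)$ satisfies $Y_{n+J}\le(1-z/2)Y_n$ for small $\varepsilon$. It follows that $\mathbb E(\tau\wedge\varepsilon\theta)\le C/z$, and therefore

$$\mathbb P\{\tau>e^{(V+3h)/\varepsilon}\}\to0 .\tag{5.2}$$

If $\sigma$ is bounded, then $\theta=\infty$ for small $\varepsilon$, and we have bounded $\mathbb E\tau$ itself.

*Exit does not occur early.* By A6(b), there is a small open ball $U$ about $x^*$ whose points can be reached from $x^*$, inside $D$, with action less than $h$. For large $T$, every path that stays in $\bar D\setminus U$ for time $T$ has action at least $V+1$. Otherwise there would be longer and longer pieces with action tending to zero. By Lemma A.1, a limit of these would be a solution of the mean flow that stays in $\bar D\setminus U$, contrary to A6(a).

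Let $A$ be the closed set of paths on $[0,T+2]$ that stay in $\bar D$ up to some time in $[T,T+2]$ at which they lie in $\Sigma$. Put $V'=\min(V(\Sigma),V+1)$. Then $\inf_AS\ge V'-h$. By Theorem 2.1 and Lemma 5.1, for small $\varepsilon$,

$$\sup_n\mathbb P_{\mu_n}\{x^\varepsilon\in A\}\le e^{-(V'-2h)/\varepsilon}.$$

Also $\mathbb P\{\tau\le T+2\}\to0$, by Theorem 2.1 and A6(a). Summing over the starting steps $n=\lfloor j/\varepsilon\rfloor$, $j=0,1,\dots$, gives

$$\mathbb P\{\tau\le e^{(V'-3h)/\varepsilon},\ x^\varepsilon(\tau)\in\Sigma\}\to0 .$$

With $\Sigma=\partial D$, this is the lower bound for $\tau$, and hence for $\mathbb E\tau$. If $V(\Sigma)>V$ and $h$ is small, it combines with (5.2) to give the statement on the place of exit. □

Close to the equilibrium, A3 and A4 can both be dropped.

THEOREM 5.2. *Assume* A1 *and* A2, *and take $\rho\equiv1$ and $x^*=0$. Suppose that $P_0$ has the spectral gap in* A5, *that $\bar b(0)=0$, and that the asymptotic covariance $\nabla^2_\alpha H(0,0)$ is nonsingular. Then there is $r_0>0$ such that, for every $D\subset\{|x|<r_0\}$ as above that satisfies* A6(a), *and for the initial conditions of Theorem 5.1, all three conclusions of that theorem hold.*

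PROOF. Replace $P_x$ by $P_{\Pi x}$, where $\Pi$ is the projection onto a small ball about $0$. This does not affect exit from smaller sets. Since $\pi$ is invariant for $P_0$, the Schwarz inequality bounds the norm of the operator defined by $k$ by $\sup_\xi(\int k^2\,dP_0(\xi,\cdot))^{1/2}$. By A2, the conclusion of Lemma 2.1 therefore holds if the ball is small. By perturbation, so does A5. The work is zero.

The proofs of Theorem 2.1 and Lemma 5.1 now apply unchanged. The proof that exit is not early uses $S$, while the proof that it is not late uses $S_0$. It remains to compare them.

For small $|x|$ and $|\alpha|\le\alpha_0$, the number $r(M_{x,\alpha})$ is an isolated simple eigenvalue. There $H=H_0$ by Lemma 3.1(b), and $H$ is smooth and uniformly convex in $\alpha$, with derivatives continuous in $x$. Hence $L=L_0$ at all velocities $\nabla_\alpha H(x,\alpha)$ with $|\alpha|<\alpha_0$. If $r_0$ is small, these include $\bar b(x)$ and a fixed neighborhood of $0$. This gives A6(b) for both functions, and $V<\infty$.

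Decrease $r_0$ so that $H(x,\alpha)>0$ when $|x|\le r_0$ and $|\alpha|=\alpha_0$. The convex set $C_x=\{H(x,\cdot)\le0\}$ then lies in $\{|\alpha|<\alpha_0\}$. For $x\in\bar D\setminus\{0\}$ we have $\bar b(x)\ne0$, so $\nabla_\alpha H\ne0$ on $\partial C_x$.

Given a unit vector $v$, let $\alpha$ maximize $\langle\alpha,v\rangle$ on $C_x$. Then $\nabla_\alpha H(x,\alpha)=cv$, where $c=c(x,v)$ is positive and continuous. Moreover,

$$L_0(x,cv)=c\langle\alpha,v\rangle,\qquad L(x,c'v)\ge c'\langle\alpha,v\rangle\quad\text{for all }c'\ge0 .$$

So any path of finite action in $\bar D\setminus\{0\}$, when retraced at speed $c$, has $S_0$ no larger than its original $S$. Short connections near $0$ are cheap. Thus $S_0$ and $S$ give the same $V$. □

## 6. Example: Application to an admission control problem

Let $\xi_n\in\{0,1,2,\dots\}$ be the length of a queue. Given the state $x$, it rises by one with probability $\lambda(x)$. Otherwise it falls by one, or stays at $0$. The state records how busy the server has been, relative to a target $g$:

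$$b(x,\xi,\psi)=1_{\{\psi>0\}}-g(x).$$

We assume that $\lambda$ is $C^1$ with values in a compact subinterval of $(0,1/2)$, and that $g$ is Lipschitz with values in $(0,1)$.

With $\ell=\lambda/(1-\lambda)$, the frozen queue is reversible with respect to $\pi_x(j)=(1-\ell(x))\ell(x)^j$. It is irreducible and aperiodic, and its essential spectral radius is $2\sqrt{\lambda(1-\lambda)}<1$. So A1–A3 and A5 hold, with $\Gamma=\varnothing$. The inequality in A4 holds with $\sigma(j)=C(1+j)$, which has some exponential moments but not all.

THEOREM 6.1. *Let $\xi_0=0$.*

(a) *The L.D.P. with functional $S$ holds for all $x$ and $T$ if and only if $\lambda$ is nondecreasing.*

(b) *In the bound $S(\phi)-w/2$ stated after Theorem 2.1, the factor $1/2$ cannot be decreased.*

(c) *There are choices of $\lambda$ and $g$ satisfying* A6 *on $D=(-1,2)$ for which $V$ is finite and arbitrarily large, while $\limsup\varepsilon\log\mathbb E\tau\le11$.*

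PROOF. (a) Suppose that $\lambda$ is nondecreasing. When $j>0$, the update increases $x$ and so does not decrease $\ell(x)^j$. Thus A4 holds with bounded $\sigma$, and Theorem 3.2 applies.

Suppose instead that $\lambda'(x)<0$. Let $\dot\phi=1-g(\phi)$ and $\phi(0)=x$. This is the path followed while the server stays busy. Take $T$ so small that $\lambda(\phi(t))$ is strictly decreasing.

As $\alpha\to\infty$, the symmetrized form of $e^{-\alpha(1-g(y))}M_{y,\alpha}$ converges in norm to the operator of the walk killed at $0$. That operator has norm $2\sqrt{\lambda(1-\lambda)}$. Writing $R(u\|\lambda)$ for the relative entropy of Bernoulli laws, we obtain

$$S(\phi)=\int_0^TR\big(\tfrac12\,\big\|\,\lambda(\phi)\big)\,dt .$$

Now change the arrival probability to $\frac12+\eta$ on $[0,T/2]$ and to $\frac12-\eta$ on $[T/2,T]$. Force arrivals during an arbitrarily short initial interval. By the law of large numbers, the server then stays busy with probability tending to one. Up to an error that vanishes with the initial interval, the cost of this change of measure is

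$$\int_0^{T/2}R(\tfrac12+\eta\,\|\,\lambda(\phi))\,dt+\int_{T/2}^TR(\tfrac12-\eta\,\|\,\lambda(\phi))\,dt=S(\phi)-\eta\Delta+O(\eta^2),$$

where

$$\Delta=\int_0^{T/2}\log\ell(\phi)\,dt-\int_{T/2}^T\log\ell(\phi)\,dt>0 .$$

For small $\eta$ this is less than $S(\phi)$. Since $S$ is l.s.c., (iii) fails for small closed balls about $\phi$.

(b) In this construction $\varepsilon\xi_n$ follows a tent function $k(t)$ with slopes $\pm2\eta$. Up to the same vanishing error,

$$\varepsilon W_N\to-\int k\,d\log\ell(\phi)=\int\log\ell(\phi)\,dk=2\eta\Delta .$$

The saving in cost is $\eta\Delta-O(\eta^2)$. Its ratio to the work tends to $1/2$ as $\eta\to0$.

(c) Let $\delta>0$ be small. Take $\lambda$ nonincreasing, with

$$\lambda=\tfrac13\text{ on }x\le0,\quad\lambda<\tfrac13\text{ on }x>0,\quad\lambda\ge\tfrac14\text{ on }x\le\tfrac54,\quad\lambda=\delta\text{ on }x\ge\tfrac32 .$$

Take $g$ nondecreasing, with $g=\delta$ on $x\le-\frac12$, $g<\frac12$ on $x<0$, and $g=\frac12$ on $x\ge0$. Then $\bar b=\ell-g$ points toward $x^*=0$. Also $L$ is bounded on $\{(x,\beta):-g(x)\le\beta\le1-g(x)\}$. So A6 holds and $V<\infty$.

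On $[\frac32,2]$, apply Lemma 3.1(a) with $v(j)=\delta^{-j/2}$ and $e^{\alpha/2}=1/(2\sqrt\delta)$. For $\delta\le1/16$ it gives $H(x,\alpha)\le0$, and hence $L(x,\beta)\ge\alpha\beta$. Crossing this interval costs at least $\log(1/(2\sqrt\delta))$.

On $[-1,-\frac12]$ we have $H(x,\alpha)=H_1(\alpha)-\alpha\delta$, where $H_1$ is the Hamiltonian of the busy indicator for $\lambda=1/3$. It is nondecreasing, with $H_1(0)=0$ and $H_1'(0)=\frac12$. So $c=-H_1(-1)$ is positive, and $H(x,-c/\delta)\le0$ for $\delta\le c$. Crossing this interval costs at least $c/(2\delta)$. Hence $V\to\infty$ as $\delta\to0$.

To bound the true exit time, start anywhere in $D$. If the queue exceeds $6/\varepsilon+1$, exit by time $7$ is certain. Otherwise prescribe the following, stopping if exit occurs.

1. No arrivals occur until the queue is empty and $X_n\le0$. This takes at most $10/\varepsilon+O(1)$ steps, each of probability at least $2/3$.
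2. Only arrivals occur until $X_n>5/4$. This takes at most $4.5/\varepsilon+O(1)$ steps, each of probability at least $1/4$.

The queue now holds at least $2.5/\varepsilon-O(1)$ customers. Whatever happens next, the server stays busy until the state passes $2$. Since $10\log\frac32+4.5\log4<10.5$, exit by time $17$ has probability at least $e^{-10.5/\varepsilon}$ from every initial condition, for small $\varepsilon$. This proves (c). □

REMARKS. The algorithm in (c) fills the queue while arrivals are cheap, and then coasts through the region where they are expensive. No frozen chain can do this. Theorem 5.2 still applies near $0$, so its restriction to small domains cannot be removed.

The symmetry in A3(a) cannot be removed from Theorem 3.2 either. Let $\lambda$ be constant and $b=\psi-\xi$, so that no work is done. Then $X_n=x+\varepsilon\xi_n$ never goes below its starting point, although it descends freely after having risen. No functional $\int L(\phi,\dot\phi)\,dt$ with $L\ge0$ independent of the starting point can describe this. Taking $(\xi_{n-1},\xi_n)$ as the noise turns the same example into one with a forcing term $b(\psi)$ and a nonreversible, geometrically ergodic noise.

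## APPENDIX

LEMMA A.1. *Let $H$ be locally bounded, u.s.c. in $x$ and $K$-Lipschitz in $\alpha$. Then $S(\phi)=\infty$ unless $\phi$ is $K$-Lipschitz. For $K$-Lipschitz $\phi$,*

$$S(\phi)=\sup_\alpha\int_0^T\big[\langle\alpha,\dot\phi\rangle-H(\phi,\alpha)\big]dt,$$

*where the supremum is over step functions. The functional $S$ is l.s.c., and $\{S\le s,\ \phi(0)\in F_0\}$ is compact for compact $F_0$.*

PROOF. We have $L(x,\beta)=\infty$ for $|\beta|>K$. The supremum defining $L$ can be restricted to a dense sequence of values of $\alpha$. By monotone convergence, the displayed formula holds with simple measurable functions $\alpha(t)$. These can be approximated in measure by step functions with the same values.

For a step function, the first term of the integral is continuous in $\phi$, and the second is l.s.c. by Fatou's lemma. So $S$ is l.s.c., and compactness follows from the Arzelà–Ascoli theorem. □

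LEMMA A.2. *Let $\gamma$ be a probability on $E\times E$ with equal marginals, and let $v$ be real valued. If $v(\psi)-v(\xi)$ has a $\gamma$-integrable positive or negative part, then it is integrable with integral $0$.*

PROOF. Let $v_n$ be $v$ truncated at $\pm n$. The positive and negative parts of $v_n(\psi)-v_n(\xi)$ have equal integrals, and they increase to those of $v(\psi)-v(\xi)$. □

## REFERENCES

[1] Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2021). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.

[2] Budhiraja, A. and Dupuis, P. (2019). *Analysis and Approximation of Rare Events*. Springer, New York. (For the standard properties of relative entropy used in Section 3.)

[3] Crooks, G. E. (1998). Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Statist. Phys.* **90** 1481–1487.

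[4] Deuschel, J.-D. and Stroock, D. W. (1989). *Large Deviations*. Academic Press, Boston.

[5] Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* **65** 132–148.

[6] Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28** 1–47.

[7] Dupuis, P. (1988). Large deviations analysis of some recursive algorithms with state dependent noise. *Ann. Probab.* **16** 1509–1536.

[8] Feng, J. and Kurtz, T. G. (2006). *Large Deviations for Stochastic Processes*. Amer. Math. Soc., Providence.

[9] Freidlin, M. I. (1978). The averaging principle and theorems on large deviations. *Russian Math. Surveys* **33** 117–176.

[10] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer, Berlin.

[11] Hult, H., Lindhe, A., Nyquist, P. and Wu, G.-J. (2025). A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.

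[12] Iscoe, I., Ney, P. and Nummelin, E. (1985). Large deviations of uniformly recurrent Markov additive processes. *Adv. in Appl. Math.* **6** 373–412.

[13] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer, Berlin.

[14] Kifer, Y. (2009). Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging. *Mem. Amer. Math. Soc.* **201**, no. 944.

[15] Kontoyiannis, I. and Meyn, S. P. (2003). Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.* **13** 304–362.

[16] Kuznets-Speck, B. and Limmer, D. T. (2021). Dissipation bounds the amplification of transition rates far from equilibrium. *Proc. Natl. Acad. Sci. USA* **118** e2020863118.

[17] Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

[18] Puhalskii, A. A. (2016). On large deviations of coupled diffusions with time scale separation. *Ann. Probab.* **44** 3111–3186.

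[19] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.* **2** 13–25.

[20] Schaefer, H. H. (1974). *Banach Lattices and Positive Operators*. Springer, Berlin.

[21] Wu, L. (2000). Uniformly integrable operators and large deviations for Markov processes. *J. Funct. Anal.* **172** 301–376.
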